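# Kernel Tail Analysis for Global Mode-Seeking: Polynomial Time for Smooth Heavy Tails, with Gap-ETH Inapproximability for Light Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed mean shift and its sequential variants aim at the highest modes of a kernel density estimate. We show that, when the dimension $D$ is unbounded, the feasibility of this aim depends on the tail of the kernel profile $k$. In the theory part, we assume the randomized Gap Exponential Time Hypothesis and consider any profile whose tail satisfies $k(\Lambda t)\le k(t)^2$ for some $\Lambda$. We prove that no polynomial time algorithm finds a point whose density is within a factor $N^{o(1)}$ of the maximum, where $N$ is the sample size. This covers the Gaussian, logistic, sigmoid and all compactly supported profiles. For the first three the threshold is exact, since every factor $N^\delta$ is attainable. In the algorithm part, we consider a fixed convex profile with $(1+t)k''(t)/|k'(t)|$ bounded. A noisy form of annealed mean shift then approximates all stationary points in polynomially many real arithmetic operations. If the profile is also uniformly analytic, as the Cauchy profile is, the maximum density is reached within relative error $\varepsilon$ in $N^2D$ operations, times a polylogarithm of $N$, $1/\varepsilon$ and the data diameter.

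## 1. Introduction

Mean shift climbs a kernel density estimate by repeated weighted averaging [4, 5]. For a convex profile, each step maximizes a quadratic lower bound [7], so the procedure is local. To reach the global mode, Shen *et al*. [13] shrink the bandwidth gradually. Yuan and Li [17] recast this annealing as half-quadratic (HQ) optimization. They also use the dual variables to re-weight the samples, and their method, Ada-MS, seeks the significant modes one after another. Neither work proves that the global mode is found.

The known guarantees in high dimension are expensive. Lee *et al*. [8] approximate the Gaussian mode in quasi-polynomial time, and Luo *et al*. [9] extend this to the logistic, sigmoid, Cauchy and other kernels. The universal centers of Shenmaier [14] give quasi-polynomial time for the Gaussian kernel. For the Cauchy kernel they give a polynomial whose degree grows with $1/\varepsilon$. On the negative side, the box kernel problem is NP-hard [9], even to approximate within some constant [1]. Luo *et al*. ask for lower bounds or polynomial time algorithms for the Gaussian, logistic and sigmoid kernels, and whether any natural kernel admits a polynomial time algorithm.

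This paper has a theory part and an algorithm part. The theory part answers the first question under Gap-ETH. For every light-tailed profile, even the factor $N^{o(1)}$ is out of reach in polynomial time, already in dimension $O(\log N)$. One construction serves all these profiles. It hides a Boolean formula in spherical harmonics of a single degree, so that the formula affects the densest ball in the same way over a whole range of radii.

The algorithm part answers the second question. For smooth convex profiles with heavy tails, we add to annealed mean shift a noise term shaped by the dual variables. Each step then has a dimension-free probability of halving a bound on the distance to any prescribed stationary point. This locates all significant modes and shows that their number is nearly linear in $N$. For analytic profiles, a local refinement makes the cost of the global mode polynomial in $\log(1/\varepsilon)$.

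Section 2 fixes notation. Section 3 proves the lower bound and the matching approximation. Section 4 develops the algorithm. Section 5 applies both parts to common kernels, and Section 6 concludes.

## 2. Background of Mean Shift and Mode-Seeking

A *profile* is a nonincreasing function $k:[0,\infty)\to[0,1]$ with $k(0)=1$ and $k(\infty)=0$, which is positive at some $t>0$. It is fixed, and does not depend on $N$ or $D$. Given data $X=(x_1,\dots,x_N)$ in $\mathbb R^D$ and positive weights $w_i$ of sum one, put

$$f(x)=\sum_{i=1}^N w_i\,k(\|x-x_i\|^2),\qquad f^*=\sup_x f(x). \tag{1}$$

The bandwidth matrix has been absorbed into the data, and the normalizing constant is dropped. A point $x$ is an *$F$-approximate mode* if $f(x)\ge f^*/F$.

Suppose $k$ is convex and differentiable. Write $g=-k'$ and $G(x)=\sum_iw_ig(\|x-x_i\|^2)$. The numbers $g(\|x-x_i\|^2)$ are the *dual variables* of HQ optimization. Mean shift moves $x$ to the average of the data weighted by $w_ig(\|x-x_i\|^2)$. Summing the tangent inequalities of $k$ at a stationary point $z$ gives the HQ bound [7, 17]

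$$f(y)\ge f(z)-G(z)\|y-z\|^2\qquad\text{for all }y. \tag{2}$$

Our lower bound concerns randomized Turing machines with rational input and success probability $2/3$. Our algorithms are counted in real arithmetic operations. Square roots, random draws and evaluations of $k,k',k''$ have unit cost.

## 3. Complexity Analysis for Light-Tailed Profiles

### 3.1. Basic Descriptions

Throughout this section $w_i=1/N$.

**Definition** A profile is *light-tailed* if there are an integer $\Lambda>1$ and $k_0\in(0,1)$ such that $k(\Lambda t)\le k(t)^2$ whenever $k(t)\le k_0$.

Neither convexity nor continuity is required. Call a formula *$\gamma$-unsatisfiable* if every assignment violates at least a fraction $\gamma$ of its clauses. We use the hypothesis of Dinur [6] and of Manurangsi and Raghavendra [10], in its standard bounded-occurrence form (see [11] for the reduction of occurrences).

**Gap-ETH** *There are constants $c_0>0$, $\gamma\in(0,1)$ and $B$ with the following property. Among 3-CNF formulas on $n$ variables, each occurring in between $1$ and $B$ clauses, no randomized algorithm distinguishes satisfiable from $\gamma$-unsatisfiable formulas in time $O(2^{c_0n})$.*

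The main result of this section is the following.

**Theorem 3.1** *Assume Gap-ETH, and let $k$ be light-tailed. There is $c>0$ such that the following hold, even for $D=O(\log N)$, and even if the algorithm may return a list in which only one point has to be good.*

1. *For every sufficiently small $\delta>0$, no algorithm finds an $N^\delta$-approximate mode in time $O(N^{c\log\log(1/\delta)})$. In particular, no polynomial time algorithm finds an $N^{o(1)}$-approximate mode.*
2. *For every $a\in(0,1)$, no algorithm finds an $\exp((\log N)^{a})$-approximate mode in time $O(N^{c\log\log\log N})$. In particular, this holds for every constant factor.*

### 3.2. Relation to Densest Balls

Let $\nu(x,u)$ be the fraction of the data with $\|x-x_i\|^2\le u$, and let $H_N=\sum_{j\le N}1/j$. Let $u_1\le\dots\le u_N$ be the squared distances from $x$ to the data. Then $f(x)=\sum_j j^{-1}k(u_j)\,(j/N)$. Hence, for every $u\ge0$,

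$$k(u)\nu(x,u)\le f(x)\le H_N\max_j k(u_j)\nu(x,u_j). \tag{3}$$

This relation shows that the factor in Theorem 3.1 is best possible for the usual kernels of unbounded support. The argument is the familiar sampling of centers (compare [1, 14]), and we include it for completeness.

**Proposition 3.1** *Suppose $k>0$, and $\psi=-\log k$ is regularly varying: for some $a\in(0,\infty)$ and all $\lambda>0$, $\psi(\lambda t)/\psi(t)\to\lambda^a$ as $t\to\infty$. Then $k$ is light-tailed. For every fixed $\delta\in(0,1)$ and all large $N$, an $N^\delta$-approximate mode can be found in polynomial time.*

*Proof.* For the first claim take $\Lambda^a>2$.

Choose an integer $s$ with $(1+2/s)^a<1+\delta/2$. There is then $c>0$ such that $k((1+2/s)u)\ge c\,k(u)^{1+\delta/2}$ for all $u\ge0$. The algorithm returns the best of the $N^s$ averages of $s$ data points.

Take $x$ with $f(x)\ge f^*/2\ge1/(2N)$. By (3), some $u$ satisfies $k(u)\nu(x,u)\ge f^*/(2H_N)$, and so $k(u)\ge1/(2NH_N)$. The points counted by $\nu(x,u)$ have variance at most $u$. By sampling $s$ of them independently, we see that some average $y$ has mean squared distance at most $(1+1/s)u$ to them. By Markov's inequality, at least a fraction $1/(s+2)$ of them lie within squared distance $(1+2/s)u$ of $y$. Thus, for large $N$,

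$$f(y)\ge\frac{c\,(2NH_N)^{-\delta/2}}{2(s+2)H_N}\,f^*\ge N^{-\delta}f^*.\qquad\square$$

### 3.3. Encoding a Formula on a Product of Spheres

We give each block of variables its own low-dimensional subspace, as is usual in lower bounds with respect to the dimension [3]. What is particular to our construction is that all constraints lie in one eigenspace of rotation-invariant smoothing.

Take a formula as in Gap-ETH. It has $M\ge n/3$ clauses. Split its variables into $m=\lceil n/b\rceil\ge3$ blocks of $b$ bits, padding the last block with unused variables. Label the $q=2^b$ assignments of a block by $0,\dots,q-1$.

Attach to each clause exactly three distinct blocks, including all those that contain its variables. If blocks must be added, take them among the two cyclic successors of a block already present. Each block is then attached to at most $3Bb$ clauses, and

$$\frac mM\cdot3Bb\le18B. \tag{4}$$

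Let $P_\ell$ be the Legendre polynomial of degree $\ell=\lceil256q^3/\gamma^2\rceil$. On the unit sphere $S^2$, define

$$\omega_a=\Big(\cos\frac{\pi a}q,\ \sin\frac{\pi a}q,\ 0\Big),\qquad Y_a(u)=P_\ell(\langle\omega_a,u\rangle),\qquad 0\le a<q.$$

Let $\Omega=(S^2)^m\subset\mathbb R^{3m}$. For $u\in\Omega$ and a clause $e$ attached to blocks $v,v',v''$, put

$$\Phi_e(u)=\sum_{(a,a',a'')\text{ satisfying }e}Y_a(u_v)Y_{a'}(u_{v'})Y_{a''}(u_{v''}).$$

Finally, set $\Phi=\frac mM\sum_e\Phi_e$ and $\Phi^*=\max_\Omega\Phi$.

**Proposition 3.2** *We have $|\Phi_e|\le2$, and changing one block of $u$ changes $\Phi$ by at most $72B$. If the formula is satisfiable, then $\Phi^*\ge(1-\gamma/4)m$. If it is $\gamma$-unsatisfiable, then $\Phi^*\le(1-3\gamma/4)m$.*

*Proof.* We use $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$, and Bernstein's inequality [15, Theorem 7.3.3]:

$$|P_\ell(\cos\theta)|\le\Big(\frac2{\pi\ell\sin\theta}\Big)^{1/2},\qquad0<\theta<\pi.$$

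The lines $\mathbb R\omega_a$ make angles of at least $\pi/q$ with one another. For $u\in S^2$, let $a(u)$ label a nearest line. Every other line makes an angle of at least $\pi/(2q)$ with $u$, and the sine of this angle is at least $1/q$. Therefore

$$\sum_{a\ne a(u)}|Y_a(u)|\le q\sqrt{q/\ell}\le\gamma/16.$$

In $\Phi_e(u)$, consider the term indexed by $(a(u_v),a(u_{v'}),a(u_{v''}))$. It is present only if these labels satisfy $e$, and its absolute value is at most $1$. The other terms have total absolute value at most $(1+\gamma/16)^3-1\le\gamma/4$. This proves the bound on $|\Phi_e|$ and the unsatisfiable case.

For a satisfying assignment $(a_v)$, take $u_v=\omega_{a_v}$. The distinguished term of every clause then equals $1$, which proves the satisfiable case. The bound $72B$ follows from (4). $\square$

### 3.4. The Mass of Balls

Let $\sigma$ be the uniform probability measure on $\Omega$. For $0<\beta\le1$, define

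$$d\mu=Z^{-1}e^{\beta\Phi}\,d\sigma,\qquad V(t)=\sup_x\mu\{u:\|u-x\|^2\le tm\},$$

where $Z$ normalizes $\mu$.

A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$. Its logarithmic moment generating function is $A(s)=\log(\sinh s/s)$. For $0<t<1$, put $\tau=\sqrt{1-t}$, define $s=s(t)$ by $A'(s)=\tau$, and let

$$J(t)=s\tau-A(s)=\sup_{r>0}\,(r\tau-A(r)).$$

The function $J$ is smooth and decreasing. We have $r\tau+\log\frac{1-\tau}2\le A(r)\le r-\log(2r)$ and $t/2\le1-\tau\le t$. It follows that

$$\log(2/t)-1\le J(t)\le\log(4/t). \tag{5}$$

Fix $t_0\in(0,1/2)$. Since $A'(1)<1/2$, we have $1\le s(t)\le s_1$ on $[t_0/2,3/4]$, for a constant $s_1$. In this subsection, all constants depend only on $B,\gamma,t_0$. In particular, they do not depend on $b$ or $m$.

We also need the eigenvalue

$$\lambda(s)=\frac{\int_{-1}^1e^{sx}P_\ell(x)\,dx}{\int_{-1}^1e^{sx}\,dx}=\frac{s^\ell}{2^\ell\,\ell!}\cdot\frac{\int_{-1}^1e^{sx}(1-x^2)^\ell\,dx}{\int_{-1}^1e^{sx}\,dx}. \tag{6}$$

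The second form follows from Rodrigues' formula. Thus $0\le\lambda\le1$ on $[0,\infty)$, and $\lambda(0)=0$. The derivative $\lambda'$ is the covariance of two variables bounded by $1$, so $|\lambda'|\le1$. Restricting the upper integral to $[-1/2,1/2]$ shows that, for large $b$,

$$\lambda(s)\ge\tfrac12e^{-s_1}\Big(\frac3{8\ell}\Big)^\ell\ge\lambda_0:=\ell^{-2\ell}\qquad(1\le s\le s_1). \tag{7}$$

**Proposition 3.3** *For all sufficiently large $m$ and all $t\in[t_0/2,3/4]$,*

$$\big|\log V(t)+mJ(t)-\beta\lambda(s(t))^3\Phi^*\big|\le C(\beta^2m+\sqrt m).$$

*Proof.* All points of $\Omega$ have squared norm $m$. So $\|u-x\|^2\le tm$ implies

$$2\langle x,u\rangle\ge\|x\|^2+\tau^2m\ge2\tau\sqrt m\,\|x\|,$$

and $x\ne0$. Hence the part of $\Omega$ in such a ball lies in a cap

$$\mathcal C_y=\{u\in\Omega:\langle y,u\rangle\ge\tau m\},\qquad\|y\|^2=m.$$

Conversely, $\mathcal C_y$ is cut out by the ball with center $\tau y$. Therefore $V(t)=\sup_y\mu(\mathcal C_y)$.

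*Tilting.* For $z\in\mathbb R^{3m}$, let $\sigma_z$ be the product probability measure with density $\exp(\langle z,u\rangle-\sum_vA(\|z_v\|))$ relative to $\sigma$. Write $\mathbb E_z$ for its expectation, and write $z_v=\|z_v\|\hat z_v$ with $\hat z_v\in S^2$.

Each $Y_a$ is a spherical harmonic of degree $\ell$. The Funk–Hecke formula therefore gives $\mathbb E_zY_a(u_v)=\lambda(\|z_v\|)Y_a(\hat z_v)$. The three blocks of a clause are distinct, so

$$\mathbb E_z\Phi_e=\lambda(\|z_v\|)\,\lambda(\|z_{v'}\|)\,\lambda(\|z_{v''}\|)\,\Phi_e(\hat z). \tag{8}$$

By Proposition 3.2 and the bounded differences inequalities [2],

$$\operatorname{Var}_z\Phi\le Cm,\qquad0\le\log\mathbb E_ze^{\beta\Phi}-\beta\,\mathbb E_z\Phi\le C\beta^2m. \tag{9}$$

At $z=0$ this gives $0\le\log Z\le C\beta^2m$.

*Upper bound.* Fix $y$. Put $s=s(t)$, $z=sy$ and $d_v=\min(1,|\|z_v\|-s|)$. Markov's inequality and (9) give

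$$\log\mu(\mathcal C_y)\le-s\tau m+\sum_vA(\|z_v\|)+\beta\,\mathbb E_z\Phi+C\beta^2m. \tag{10}$$

Since $|\lambda(\|z_v\|)-\lambda(s)|\le d_v$, equations (4) and (8) give

$$\mathbb E_z\Phi\le\lambda(s)^3\Phi^*+36B\sum_vd_v.$$

Next consider $h(w)=A(\sqrt w)=\sum_{j\ge1}\log(1+w/(\pi^2j^2))$. It satisfies $h''(w)\le-(\pi^2+w)^{-2}$. Hence there is $c'>0$ such that, for all $r\ge0$ and $s\in[1,s_1]$,

$$h(r^2)\le h(s^2)+h'(s^2)(r^2-s^2)-c'\min(1,|r-s|)^2.$$

For $|r-s|\le1$, this is Taylor's theorem together with $|r^2-s^2|\ge|r-s|$. Beyond that range, the gap below the tangent only grows.

Now sum over $r=\|z_v\|$. The linear terms cancel because $\|z\|^2=s^2m$, which leaves

$$\sum_vA(\|z_v\|)\le mA(s)-c'\sum_vd_v^2.$$

Substitute both estimates in (10), and use $36B\beta d_v-c'd_v^2\le C\beta^2$. This proves the upper bound.

*Lower bound.* Let $y\in\Omega$ maximize $\Phi$, and put $z=sy$. By (8), $\mathbb E_z\Phi=\lambda(s)^3\Phi^*$.

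Under $\sigma_z$, the variable $\langle y,u\rangle$ is a sum of $m$ independent, identically distributed variables in $[-1,1]$. Their mean is $\tau$. Their variance $A''(s)$ is at most $1$ and is bounded away from zero. By the Berry–Esseen theorem, for large $m$,

$$\tau m\le\langle y,u\rangle\le\tau m+\sqrt m$$

with probability at least $1/3$. By (9) and Chebyshev's inequality, $\Phi\ge\mathbb E_z\Phi-C\sqrt m$ with probability at least $5/6$.

The intersection of these events lies in $\mathcal C_y$ and has $\sigma_z$-probability at least $1/6$. On it,

$$\log\frac{d\mu}{d\sigma_z}=mA(s)-s\langle y,u\rangle+\beta\Phi-\log Z\ge-mJ(t)+\beta\lambda(s)^3\Phi^*-C(\beta^2m+\sqrt m).$$

This proves the lower bound. $\square$

The formula has about $2^{bm}$ assignments. Yet the densest balls have mass $2^{-O(m)}$ whatever $b$ is, so $2^{O(m)}$ samples preserve them. This compression is the source of the hardness.

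Set

$$\beta=\lambda_0^4,\qquad\delta_b=\exp(-16^b),\qquad\Theta(t)=\exp\Big(-mJ(t)+\beta\lambda(s(t))^3(1-\gamma/2)m\Big).$$

Note that $\Theta(t)\ge e^{-mJ(t)}$, and that $\Theta$ can be computed without solving the formula.

**Proposition 3.4** *There are constants $C_1,b_0$ with the following property. If $b\ge b_0$ and $m\ge\delta_b^{-2}$, one can generate $N=2^{C_1m}$ rational points in $\mathbb R^{3m}$ in time $2^{O(m)}$ such that, with probability at least $0.9$, the following hold for all $t\in[t_0,1/2]$:*

1. *in every case, $\max_x\nu(x,tm)\le e^{m-mJ(t)}$;*
2. *if the formula is satisfiable, $\max_x\nu(x,tm)\ge N^{2\delta_b}\Theta(t)$;*
3. *if it is $\gamma$-unsatisfiable, $\max_x\nu(x,tm)\le\Theta(t)/2$.*

*Proof.* We have $\lambda_0=\exp(-O(b8^b))$ and $\sqrt m\le\delta_bm$. By (7), for large $b$,

$$\tfrac\gamma4\beta\lambda(s)^3m-C(\beta^2m+\sqrt m)\ge\big(\tfrac\gamma4\lambda_0^7-C\lambda_0^8-C\delta_b\big)m\ge\sqrt{\delta_b}\,m.$$

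Propositions 3.2 and 3.3 now give three bounds on $[t_0/2,3/4]$:

- $V\le e^{m/2-mJ}$ in every case, because $\Phi^*\le2m$;
- $V\ge e^{\sqrt{\delta_b}\,m}\,\Theta$ if the formula is satisfiable;
- $V\le e^{-\sqrt{\delta_b}\,m}\,\Theta$ if it is $\gamma$-unsatisfiable.

Draw $N$ independent points from $\mu$. Balls in $\mathbb R^{3m}$ have VC dimension $3m+1$. So, with probability $0.99$, the empirical mass of every ball is within $C\sqrt{m/N}$ of its mass under $\mu$ [2]. Choose $C_1$ so that this error is at most $e^{-m(J(t_0)+1)}$. For $t\in[t_0,1/2]$, it is then at most $e^{-m-mJ(t)}\le e^{-m}\Theta(t)$.

Round each point by a distance of at most $1/m$. A ball count with parameter $t$ then lies between the unrounded counts with parameters $t-1/m$ and $t+1/m$. The functions $J$ and $m^{-1}\log\Theta$ have bounded Lipschitz constants on $[t_0/2,3/4]$. Rounding therefore costs only a constant factor in the three bounds.

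For large $b$, the quantity $\sqrt{\delta_b}\,m$ exceeds any fixed multiple of $1+\delta_b\log N$. The three claims follow.

To sample from $\mu$, draw $u$ from $\sigma$ and accept it with probability $e^{\beta(\Phi(u)-2m)}\ge e^{-4m}$. Evaluating $\Phi$ takes time polynomial in $m$. Limiting the number of trials to $2^{O(m)}$, and the precision to $\mathrm{poly}(m)$ bits, adds a negligible failure probability. $\square$

### 3.5. Global Mode-Seeking

*Proof of Theorem 3.1.* Choose an integer $j\ge1$ with $2^j>\log(32\Lambda^j)+2$. Set $t_*=1/(8\Lambda^j)$ and $t_0=t_*/200$. By (5),

$$2^j>J(t_*)+2,\qquad J(t_0)>J(t_*)+3. \tag{11}$$

Suppose an algorithm finds $N^{\delta_b}$-approximate modes. Generate the data of Proposition 3.4, and assume its three conclusions. Below, $\nu$ refers to these unscaled data. For large $b$ we have $H_N\le N^{\delta_b}$ and $N^{2\delta_b}\le e^m$.

*The test.* For every $\alpha=2^i$ with $|i|\le m$, run the algorithm three times on the data multiplied by $\alpha$. For each returned point $\alpha x$, examine those values $t=\|x-x_l\|^2/m$ that lie in $[t_0,1/2]$. Accept if one of them has $\nu(x,tm)\ge\frac34\Theta(t)$, with $\Theta$ evaluated to within ten percent.

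A $\gamma$-unsatisfiable formula is rejected, by conclusion 3.

Now let the formula be satisfiable. Let $\alpha$ be the largest power of two with $k(\alpha^2t_*m)\ge e^{-m}$. Since $k$ is positive near zero, $\alpha\ge m^{-O(1)}$ for large $m$. Iterating the tail condition shows that $k(t)<e^{-m}$ for some $t=m^{O(1)}$, so $\alpha\le m^{O(1)}$. Thus $\alpha$ is among the scales tried.

By maximality, $k(4\alpha^2t_*m)<e^{-m}$. Applying the tail condition $j$ times gives

$$k(\alpha^2m/2)\le e^{-2^jm}. \tag{12}$$

At this scale, (3) and conclusion 2 give $f^*\ge e^{-m(J(t_*)+1)}$. Let $\alpha x$ be an $N^{\delta_b}$-approximate mode. By (3), some $t=\|x-x_l\|^2/m$ satisfies

$$k(\alpha^2tm)\,\nu(x,tm)\ge N^{-2\delta_b}f^*\ge e^{-m(J(t_*)+2)}. \tag{13}$$

If $t>1/2$, this contradicts (11) and (12). If $t<t_0$, then $\nu(x,tm)\le e^{m-mJ(t_0)}$ by conclusion 1, and (13) again contradicts (11). So $t\in[t_0,1/2]$.

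Apply conclusion 2 at this same $t$. It gives $f^*\ge k(\alpha^2tm)N^{2\delta_b}\Theta(t)$. Insert this in (13) and cancel the kernel value, which is positive. We obtain $\nu(x,tm)\ge\Theta(t)$, so the test accepts.

The test is thus correct with probability at least $0.9\cdot\frac{26}{27}>\frac23$. If the algorithm takes time $O(N^E)$, the test takes time

$$N^{O(E+1)}=2^{O((E+1)n/b)}, \tag{14}$$

where the implied constants do not depend on $b$.

For part 1, let $b$ be the largest integer with $\delta_b\ge\delta$. Then $b$ is of order $\log\log(1/\delta)$, and $m\ge\delta_b^{-2}$ for large $n$. Take $E=c\log\log(1/\delta)$. If $c$ and $\delta$ are small, (14) contradicts Gap-ETH. A polynomial time $N^{o(1)}$-approximation would violate this statement for small enough $\delta$.

For part 2, take $b=\lfloor\frac18\log_2\log n\rfloor$. Then $\delta_b\ge e^{-\sqrt{\log n}}$, so $m\ge\delta_b^{-2}$ for large $n$. Moreover, $N^{\delta_b}\ge\exp((\log N)^{1-o(1)})$, and $b$ is of order $\log\log\log N$. With $E=c\log\log\log N$ and $c$ small, (14) again contradicts Gap-ETH. $\square$

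## 4. Extension: Noisy Annealed Mean Shift for Heavy-Tailed Profiles

The uni-mode bandwidth of Yuan and Li [17] is governed by $\sup_t(-k''/k')$. We weight this ratio by $1+t$.

**Definition** A profile is *heavy-tailed with constant $\kappa$* if it is $C^2$ and convex, $g=-k'>0$, and $(1+t)k''(t)\le\kappa g(t)$ for all $t\ge0$.

**Definition** Such a profile is *uniformly analytic* if there is $c>0$ such that, for every $t\ge0$, it extends holomorphically to the disc $|s-t|<c(1+t)$, with $|k'(s)|\le2g(t)$ there.

**Definition** A mode $z$ is *$\varepsilon$-significant* if it is the unique highest point of its connected component in $\{f\ge(1-\varepsilon)f(z)\}$.

In this section the weights are arbitrary, and implied constants depend only on $k$. We write

$$L=\log(2+N+\operatorname{diam}X),\qquad R(x)=\Big(1+\min_i\|x-x_i\|^2\Big)^{1/2}.$$

Integrating the defining inequality gives

$$\Big|\log\frac{g(s)}{g(t)}\Big|\le\kappa\,\Big|\log\frac{1+s}{1+t}\Big|. \tag{15}$$

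Since $k(t)=\int_t^\infty g$, it follows that $\kappa>1$ and $(1+t)g(t)\le(\kappa-1)k(t)$. Thus $G\le\kappa f/R^2$. At every stationary point $z$, the HQ bound (2) becomes

$$f(y)\ge\Big(1-\kappa\frac{\|y-z\|^2}{R(z)^2}\Big)f(z). \tag{16}$$

### 4.1. Algorithm Description

Given a point $y$ and an annealing radius $\rho>0$, compute

$$p_i=\frac{w_i\,g(\|y-x_i\|^2+\rho^2)}{\sum_jw_j\,g(\|y-x_j\|^2+\rho^2)},\qquad\bar y=\sum_ip_ix_i.$$

For $k(t)=(1+t)^{-a}$, the point $\bar y$ is exactly the mean shift update at bandwidth $\sqrt{1+\rho^2}$. Next put

$$b_i=(1+\|y-x_i\|^2+\rho^2)^{1/2},\qquad e_i=\frac{x_i-y}{b_i},\qquad e_0=\frac{\bar y-y}{\|\bar y-y\|},$$

with $e_0=0$ if $\bar y=y$. The noisy step is

$$y'=\bar y+U\xi,\qquad U\xi=\frac\rho6\Big(\xi_0e_0+\sum_{i=1}^N\sqrt{p_i}\,\xi_ie_i\Big), \tag{17}$$

where $\xi$ is standard Gaussian in $\mathbb R^{N+1}$. It costs $O(ND)$ operations.

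**Algorithm 1** Noisy annealed mean shift with resolution $\eta\in(0,1)$

1. Set $T=\lceil\log_2(6/\eta)\rceil$.
2. Let $\mathcal S$ be the set of pairs $(x_j,\rho_0)$, where $\rho_0$ is a power of two with $1\le\rho_0<2\sqrt{1+(\operatorname{diam}X)^2}$.
3. For each pair, make $\lceil P^{-1}\log(10|\mathcal S|/P)\rceil$ independent runs, with $P$ given by (19) below.
4. In each run, start from $y=x_j$ and $\rho=\rho_0$. Repeat $T$ times: apply (17), then halve $\rho$.
5. Return the list of all end points.

### 4.2. Convergence Study

**Proposition 4.1** *Let $k$ be heavy-tailed with constant $\kappa$. Let $z$ be a stationary point of $f$, and suppose $\|y-z\|\le\rho\le2R(z)$. Then the step (17) satisfies*

$$\Pr\big(\|y'-z\|\le\rho/2\big)\ge\exp\big(-6000\kappa^2e^{48\kappa\rho/R(z)}\big).$$

*Proof.* Put $a_i=(1+\|z-x_i\|^2)^{1/2}$ and $\theta=12\kappa\rho/R(z)$. The numbers $a_i$ and $b_i$ are the norms of the vectors $(1,z-x_i,0)$ and $(1,y-x_i,\rho)$. Hence $|a_i-b_i|\le\sqrt2\rho$. Both numbers are at least $\rho/2$, so they are within a factor $4$ of each other.

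Let $h_i=g(a_i^2-1)/g(b_i^2-1)$ be the ratio of the dual variable at $z$ to the annealed one at $y$. By (15),

$$|\log h_i|\le\frac{2\kappa|a_i-b_i|}{\min(a_i,b_i)}\le\frac{12\kappa\rho}{\max(a_i,b_i)}\le\theta.$$

Consequently,

$$|h_i-1|\,b_i\le12\kappa e^\theta\rho,\qquad\bar h:=\sum_ip_ih_i\in[e^{-\theta},e^\theta]. \tag{18}$$

Stationarity says that $\sum_ip_ih_i(x_i-z)=0$. Equivalently,

$$\bar h\,(z-y)=(\bar y-y)+\sum_ip_i(h_i-1)b_ie_i.$$

Since $\|e_i\|\le1$, this identity and (18) give $\|\bar y-y\|\le13\kappa e^\theta\rho$. The identity also shows that $z-\bar y=U\zeta$, where

$$\zeta_0=\frac6\rho\Big(\frac1{\bar h}-1\Big)\|\bar y-y\|,\qquad\zeta_i=\frac6\rho\sqrt{p_i}\,\frac{(h_i-1)b_i}{\bar h}.$$

By (18), $\|\zeta\|^2\le(78^2+72^2)\kappa^2e^{4\theta}$.

We have $\mathbb E\|U\xi\|^2\le\rho^2/18$. So the symmetric set $K=\{\xi:\|U\xi\|\le\rho/2\}$ has probability at least $7/9$. Since $y'-z=U(\xi-\zeta)$, the probability we want is

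$$\Pr(\xi-\zeta\in K)=e^{-\|\zeta\|^2/2}\,\mathbb E\big[\mathbf 1_K(\xi)\cosh\langle\zeta,\xi\rangle\big]\ge\tfrac79\exp(-5634\kappa^2e^{4\theta}).$$

As $\kappa>1$, the claim follows. $\square$

**Theorem 4.1** *Let $k$ be heavy-tailed with constant $\kappa$, and let $\eta,\varepsilon\in(0,1)$. The following hold in every dimension, with an absolute constant $C$.*

1. *Algorithm 1 takes $O(N^2DL^2\eta^{-C\kappa^2})$ operations and returns $O(NL^2\eta^{-C\kappa^2})$ points. With probability at least $0.9$, every stationary point $z$ lies within distance $\eta R(z)$ of a returned point.*
2. *Take $\eta=\sqrt{\varepsilon/\kappa}$. On the same event, every mode $z$ is joined to a returned point by a segment on which $f\ge(1-\varepsilon)f(z)$. In particular, the best returned point has density at least $(1-\varepsilon)f^*$.*
3. *The number of $\varepsilon$-significant modes is $O(NL\varepsilon^{-C\kappa^2})$.*

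*Proof.* Assign each stationary point $z$ to a pair $(x_j,\rho_0)$, where $x_j$ is a nearest data point and $\rho_0$ is the power of two in $[R(z),2R(z))$. Stationary points lie in the convex hull of the data, so this pair belongs to $\mathcal S$. Also $|\mathcal S|=O(NL)$.

Apply Proposition 4.1 successively with $\rho_l=2^{-l}\rho_0$. A run from this pair ends within $\rho_T$ of $z$ with probability at least

$$P=\exp\Big(-6000\kappa^2\sum_{l=0}^{T-1}e^{96\kappa2^{-l}}\Big). \tag{19}$$

The sum is $T+O(1)$. Hence $1/P=O(\eta^{-9000\kappa^2})$.

Consider stationary points assigned to one pair, with mutual distances greater than $2\rho_T$. The balls of radius $\rho_T$ around them are disjoint, and each receives the end point of a run with probability at least $P$. So there are at most $1/P$ such points.

Fix a maximal set of this kind for every pair. By a union bound, with probability at least $0.9$, each point of each set has a returned point within $\rho_T$. By maximality, every stationary point $z$ then has a returned point within $3\rho_T\le\eta R(z)$. Counting runs and steps completes part 1.

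Part 2 follows from (16).

For part 3, again take $\eta=\sqrt{\varepsilon/\kappa}$. Let $z\ne z'$ be $\varepsilon$-significant modes assigned to the same pair, with $f(z)\le f(z')$. By (16), the ball of radius $\eta R(z)$ about $z$ lies in the component of $z$ in $\{f\ge(1-\varepsilon)f(z)\}$. It therefore cannot contain $z'$. So $\|z-z'\|>\eta\rho_0/2>2\rho_T$, and each pair accounts for at most $1/P$ such modes. $\square$

### 4.3. Refinement to High Precision

Near a candidate point, $f$ is concave along a subspace of bounded codimension. We solve for that subspace by a projected mean shift iteration, and treat the remaining directions algebraically. Separating a few non-concave directions is a classical device in quadratic programming [16]. Polynomial system solving was applied to low-dimensional mode-seeking by Lee *et al*. [8].

**Theorem 4.2** *Let $k$ be heavy-tailed and uniformly analytic, and let $\varepsilon\in(0,1)$. With probability at least $2/3$, a point of density at least $(1-\varepsilon)f^*$ can be found in*

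$$O\big(N^2DL^2\log^{C_k}(2/\varepsilon)\big)$$

*operations, where $C_k$ depends only on $k$.*

*Proof.* Run Algorithm 1 with a small constant $\eta$, depending only on $k$. Apply the procedure below to every returned point, with a fixed budget of operations, and keep the best result.

It suffices to analyze a returned point $y$ with $\|y-z\|\le\eta R(z)$, where $z$ is a global mode. Since $R$ is $1$-Lipschitz, $\|y-z\|\le r:=2\eta R(y)$.

*Choosing the subspace.* Put $t_i=\|y-x_i\|^2$, and define

$$\mathcal T(v)=v+\frac{\nabla f(y+v)}{2G(y)},\qquad S=\mathcal T'(0)=\frac2{G(y)}\sum_iw_ik''(t_i)(y-x_i)(y-x_i)^\top.$$

The matrix $S$ is positive semidefinite, with trace at most $2\kappa$. Sample $p_0=\lceil640\kappa^2\rceil$ of its rank-one terms independently, with probabilities proportional to their traces. The resulting unbiased estimate $\hat S$ satisfies $\mathbb E\|S-\hat S\|_F^2\le4\kappa^2/p_0$.

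Let $E$ be the span of the sampled directions, with $E=\{0\}$ if $S=0$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Since $\Pi\hat S=0$, Markov's inequality gives $\|\Pi S\|\le1/4$ with probability at least $0.9$. Assume this holds.

*Complex estimates.* Put $A_0=10\sqrt{p_0}+1$, and consider $v\in\mathbb C^D$ with $\|v\|\le4A_0r$. The numbers $Q_i=(y+v-x_i)^\top(y+v-x_i)$ satisfy $|Q_i-t_i|=O(\eta)(1+t_i)$. For small $\eta$, uniform analyticity and Cauchy's estimates give

$$|k^{(j)}(Q_i)-k^{(j)}(t_i)|=O(\eta)\,g(t_i)(1+t_i)^{1-j},\qquad j=0,1,2.$$

Also,

$$\mathcal T'(v)=I+\frac1{G(y)}\sum_iw_i\Big(k'(Q_i)I+2k''(Q_i)(y+v-x_i)(y+v-x_i)^\top\Big).$$

The $i$-th rank-one matrix differs from its value at $v=0$ by $O(\eta)(1+t_i)$ in norm. Hence $\|\mathcal T'(v)-S\|=O(\eta)$. The case $j=0$ gives $|f(y+v)-f(y)|=O(\eta)f(y)$.

Fix $\eta$ so small that, throughout this complex ball,

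$$\|\Pi\mathcal T'(v)\|\le\tfrac12,\qquad|f(y+v)|\le2f(y). \tag{20}$$

In particular, $f(y)\le f^*\le2f(y)$.

*Eliminating $E^\perp$.* Write $z-y=a^*+b^*$ with $a^*\in E$ and $b^*\in E^\perp$. Stationarity gives $\Pi\mathcal T(a^*+b^*)=b^*$. Identify $E$ isometrically with $\mathbb R^p$, where $p\le p_0$.

Let $a\in\mathbb C^p$ have all coordinates of modulus at most $10r$. Then $\|a-a^*\|\le A_0r$. By (20), the map $b\mapsto\Pi\mathcal T(a+b)$ is a $\frac12$-contraction of the ball $\|b-b^*\|\le A_0r$ in the complexification of $E^\perp$, and it maps this ball into itself.

The ball contains $0$. The iterates from $0$ therefore converge, uniformly in $a$, to a holomorphic function $b(a)$. This function is real for real $a$, and $b(a^*)=b^*$. Put

$$\phi(a)=f(y+a+b(a)).$$

Then $\phi$ is holomorphic on the polydisc of radius $10r$, and is bounded there by $2f(y)$. Its maximum on the real cube $[-r,r]^p$ is $\phi(a^*)=f^*$.

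By (20) and Cauchy's estimate, $\|\nabla f\|=O(f^*/r)$ within distance $3A_0r$ of $y$. So $l$ iterations, at a cost of $O(NDl)$, give a point whose density is within $O(2^{-l})f^*$ of $\phi(a)$.

*Maximizing over $E$.* Truncating the Taylor series of $\phi$ at degree $K$ in each variable gives error $O(10^{-K})f^*$ on the cube. Interpolation on the product Chebyshev grid has Lebesgue constant $O(\log^pK)$. Take $K$ and $l$ to be suitable multiples of $\log(2/\varepsilon)$. The interpolant of the computed values is then within $\varepsilon f^*/4$ of $\phi$ on the cube.

By Renegar's theorem [12], the feasibility of $s$ polynomial inequalities of degree $d$ in $p$ variables can be decided in $(sd)^{O(p)}$ operations. Bisect first on the value of the interpolant, and then on the coordinates. The gradient of the interpolant is $O(K^2f^*/r)$, by Markov's polynomial inequality. So $O(\log(2/\varepsilon))$ bisections find a point $a$ at which the interpolant is within $\varepsilon f^*/4$ of its maximum.

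It follows that $\phi(a)\ge(1-3\varepsilon/4)f^*$. A further $l$ iterations at this $a$ give the required point. The total success probability is at least $0.81$. $\square$

**Remark** The constants in this section are very large. The theorems determine how the cost grows with $N$, $D$ and $\varepsilon$, and make no claim about practical speed.

## 5. Applications

### 5.1. Common Kernels

Table 1 collects the consequences. The negative entries assume Gap-ETH.

**Table 1.** Profiles and their polynomial time approximability

| Profile $k(t)$ | Attainable | Not attainable |
|---|---|---|
| Gaussian $e^{-t/2}$, and $e^{-t^a}$ with $a>0$ | $N^\delta$ for every $\delta>0$ | $N^{o(1)}$ |
| Logistic $\operatorname{sech}^2(\sqrt t/2)$, sigmoid $\operatorname{sech}\sqrt t$ | $N^\delta$ for every $\delta>0$ | $N^{o(1)}$ |
| Box, Epanechnikov, any compact support | not studied here | $N^{o(1)}$ |
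| Cauchy $1/(1+t)$, and $(1+t)^{-a}$ with fixed $a>0$ | $1+\varepsilon$, at cost polynomial in $\log(1/\varepsilon)$ | |
| $1-\frac2\pi\arctan t$ | $1+\varepsilon$, at cost polynomial in $\log(1/\varepsilon)$ | |

The first two rows satisfy the hypothesis of Proposition 3.1.

For the third row, suppose $k(t_1)>0$ and $k(t_2)=0$, with $0<t_1<t_2$. Then $k$ is light-tailed with $k_0=k(t_1)/2$ and any integer $\Lambda\ge t_2/t_1$.

The fourth row is heavy-tailed with $\kappa=a+1$. It is uniformly analytic because $|1+s|\ge(1-c)(1+t)$ on the disc $|s-t|<c(1+t)$.

The fifth row is heavy-tailed with $\kappa=3$. It is uniformly analytic because $|1+s^2|\ge(1+t^2)/2$ whenever $|s-t|\le(1+t)/10$.

### 5.2. Annealed and Sequential Mode-Seeking

Yuan and Li [17] tabulate uni-mode bandwidths for three profiles: the Gaussian, the Cauchy and the arctangent. These bandwidths differ by at most a factor of two. The global problems are nevertheless very different.

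For the Gaussian profile, Theorem 3.1 applies to every annealing schedule, re-weighting rule and restart scheme that runs in polynomial time. Under Gap-ETH, each such method has a $\delta>0$ and arbitrarily large inputs on which it fails. On those inputs, with probability more than $1/3$, every point it reports has density below $N^{-\delta}f^*$.

For the other two profiles, Theorem 4.1 locates all $\varepsilon$-significant modes without being told their number. For fixed $\varepsilon$, the cost is that of starting mean shift from every sample, up to constant and logarithmic factors. Theorem 4.2 then reaches the maximum density to any precision.

## 6. Conclusion

We related the complexity of global mode-seeking to the tail of the kernel profile. Under Gap-ETH, light tails exclude every $N^{o(1)}$-approximation in polynomial time. This threshold is exact for the Gaussian, logistic and sigmoid kernels. For smooth convex profiles with heavy tails, noisy annealed mean shift approximates all stationary points in any dimension. With uniform analyticity, the global maximum can be computed to high precision in polynomially many operations.

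Three questions are not settled here: intermediate tails such as $\exp(-\log^2(1+t))$, the exact running time needed for a constant factor with the Gaussian kernel, and whether Gap-ETH can be weakened to ETH.
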